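\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\pow}{\mathcal{P}}
\def\X{\boldsymbol{X}}
\def\V{\boldsymbol{V}}
\def\Z{\boldsymbol{Z}}
\def\A{\mathbf{A}}
\def\bms{\mathbf{\Sigma}}
\def\bmo{\mathbf{\Omega}}
\def\bmu{\boldsymbol{\mu}}
\def\beps{\boldsymbol{\varepsilon}}

\title{A Hodges--Lehmann Bound for the Spatial-Sign Test under Elliptical Laws
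with Arbitrary Scatter, Sharp at Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For weakly correlated high-dimensional elliptical data, the spatial-sign test is
known to be at least as efficient as the Chen--Qin test. We study how much it can
lose when the scatter matrix is arbitrary. Fix any dimension $p\ge2$ and any radial
law with finite second and inverse first moments. For levels up to $0.01$ and powers
between $0.75$ and $0.95$, we prove that the infimum of the Pitman efficiency over
all scatter matrices and all directions of shift equals the efficiency of the
univariate sign test relative to the $t$-test in the marginal distribution. This
value is $2/\pi$ for normal data, $16/\pi^2$ for $t_3$ data, and never less than
$(2/\pi)\{1-3/(2p)\}$. Higher powers are covered at explicit smaller levels. At
level $0.05$, for powers between $0.75$ and $0.95$, the bound is proved up to a
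factor $\pi/4$.
\end{abstract}

\section{Introduction}

The classical argument for a nonparametric test is that it can gain much and can
lose only a limited amount. \citet{hl} made this precise on the line: for symmetric
unimodal errors the efficiency of the sign test relative to the $t$-test is at least
$1/3$, and that of the Wilcoxon test is at least $0.864$. Multivariate efficiencies
and bounds are available for spherical data and for affine-invariant procedures
\citep{mot,hp}. Affine standardization is not possible when the dimension exceeds
the sample size, so the efficiency of high-dimensional tests depends on the unknown
scatter matrix $\bms$.

The standard mean-based procedure in that regime is the test of \citet{cq}, and its
spatial-sign counterpart is the test of \citet{wpl}. Under elliptical symmetry and
conditions that make both statistics asymptotically normal, \citet{wpl} showed that
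the relative efficiency of the sign test is asymptotically one for normal data and
larger for heavy-tailed data. \citet{cc} reached related conclusions under mixing
conditions, and \citet{feng} surveys the methods that have grown from this
comparison. These efficiency results do not apply when a few eigenvalues of $\bms$
dominate, as in factor models.

Recent work has treated the null distribution in that case. \citet{wx} considered
mean-based statistics under arbitrary covariances. \citet{zf} showed that the
spatial-sign statistic converges to a normal variable plus a weighted sum of
chi-squares, and calibrated it by a wild bootstrap. \citet{fw} gave a two-sample
version. The sign test can therefore be used under strong dependence, but it is not
clear that the efficiency argument in its favour survives. There is reason for
doubt, since the efficiency of the spatial median deteriorates as the scatter
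becomes eccentric \citep{brown,mt}. Moreover, the two statistics now have different
non-Gaussian limits. Their relative efficiency is no longer a ratio of
noncentrality parameters, and it depends on the level, the power, the direction of
the shift and the whole spectrum. We know of no earlier sharp lower bound for it
under elliptical symmetry.

This paper contains two sets of results. First, under moment conditions, we obtain
the local power of both tests without restricting $p/n$ or requiring a normal limit.
Second, and this is the main result, we identify the least favourable scatter. For
levels $\alpha\le0.01$ and powers $0.75\le\beta\le0.95$, and for any radial law with
finite second and inverse first moments,
\[
\inf_{\text{scatter, direction}}\ARE=4f_0^2 ,
\]
where $f_0$ is the density at zero of a standardized marginal. Thus no dependence
structure, in any dimension, is worse for the spatial-sign test than a single
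variable is for the ordinary sign test. For $0.01<\alpha\le0.05$ and the same powers
we do not determine the infimum, but we place it between $\pi f_0^2$ and $4f_0^2$.
For normal data the sign test then asymptotically needs at most twice as many
observations as the Chen--Qin test.

Section~\ref{sec:test} defines the tests and gives their limit power.
Section~\ref{sec:eff} states the efficiency bounds, Section~\ref{sec:num} evaluates
them in examples, and Section~\ref{sec:con} lists what remains open. The longer
proofs are in the Appendix.

\section{Spatial Sign based Test and Its Power}\label{sec:test}

Let $p\ge2$ and let $\X_1,\ldots,\X_n$ be independent copies of
\begin{equation}\label{model}
\X=\bmu+\beps,\qquad \beps=r\,\bms^{1/2}\boldsymbol u,\qquad
\E r^2=p,\qquad \E r^{-1}<\infty .
\end{equation}
Here $\bms$ is positive definite, $\boldsymbol u$ is uniform on the unit sphere, and
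$r>0$ is independent of $\boldsymbol u$. The normalization of $r$ makes $\bms$ the
covariance matrix. The hypothesis is $H_0:\bmu=0$.

Write $U(x)=x/\|x\|$, with $U(0)=0$. For vectors $\V_1,\ldots,\V_n$ put
\[
W(\V)=\frac1n\sum_{i\ne j}\V_i^\top\V_j .
\]
The spatial-sign test (SS) takes $\V_i=U(\X_i)$, and the Chen--Qin test (CQ) takes
$\V_i=\X_i$. Each rejects when $W(\V)$ exceeds the conditional $(1-\alpha)$-quantile
of $W(\epsilon\V)$, where $(\epsilon\V)_i=\epsilon_i\V_i$ and the $\epsilon_i$ are
independent Rademacher variables. For SS this is the bootstrap of \citet{zf}, with
the signs centred at the null value in place of the sample spatial median. By
symmetry, both tests have level at most $\alpha$ for every $n$.

\subsection{Limit power function}

Define
\[
\bms_U=\E\{U(\beps)U(\beps)^\top\},\qquad
\A=\E\bigl[\|\beps\|^{-1}\{I_p-U(\beps)U(\beps)^\top\}\bigr].
\]
Let $\xi\sim N(0,I_p)$. For positive definite $\bmo$, let $c_\alpha(\bmo)$ be the
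upper $\alpha$-quantile of $\xi^\top\bmo\xi$, and set
\[
\pow(\bmo,\nu)=\Pbb\bigl\{\|\nu+\bmo^{1/2}\xi\|^2>c_\alpha(\bmo)\bigr\}.
\]
In the next theorem $p$, $\bms$, $\bmu$ and the law of $r$ may all depend on $n$.

\begin{assumption}\label{ass}
For a constant $M$, we have $\E r^4\le Mp^2$, $\tr(\bms)\,\E\|\beps\|^{-2}\le M$ and
$n\|\bmu\|^2\le M\|\bms\|_F$.
\end{assumption}

The last condition describes local alternatives. The first two allow eigenvalues of
the same order as $\tr(\bms)$. They hold, for example, for normal data with $p\ge3$
and a fixed equicorrelation $\rho\in[0,1)$.

\begin{theorem}\label{thm:power}
Under \eqref{model} and Assumption~\ref{ass}, for fixed $\alpha\in(0,1)$ and
$n\to\infty$,
\[
\Pbb(\mathrm{SS}\text{ rejects})-\pow(\bms_U,\sqrt n\,\A\bmu)\to0,\qquad
\Pbb(\mathrm{CQ}\text{ rejects})-\pow(\bms,\sqrt n\,\bmu)\to0 .
\]
\end{theorem}

When the law of $\beps$ is fixed and $\bmu=O(n^{-1/2})$, the same limits follow
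under \eqref{model} alone from the ordinary central limit theorem.

For $\nu\ne0$, the function $a\mapsto\pow(\bmo,a\nu)$ increases strictly from
$\alpha$ to $1$ on $[0,\infty)$. Given a power $\beta\in(\alpha,1)$ and $\bmu\ne0$,
define real sample sizes $n_{SS}$ and $n_{CQ}$, and the Pitman efficiency, by
\[
\pow(\bms_U,\sqrt{n_{SS}}\,\A\bmu)=\pow(\bms,\sqrt{n_{CQ}}\,\bmu)=\beta,\qquad
\ARE(\bms,\bmu)=\frac{n_{CQ}}{n_{SS}} .
\]
The efficiency depends on $\bmu$ only through its direction.

\section{Efficiency Bounds}\label{sec:eff}

Every standardized linear combination of $\beps$ has the law of $ru_1$. Let $f_0$ be
the density of this law at zero, and put
\[
f_0=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p-1)/2\}}\,\E r^{-1},\qquad e_0=4f_0^2 .
\]
Then $e_0$ is the efficiency of the univariate sign test relative to the $t$-test.
It does not involve $\bms$. Let $k_\alpha$ be the upper $\alpha$-quantile of
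$\chi_1^2$, and let $z=\Phi^{-1}(\beta)$.

We begin with a bound for a given scatter matrix. Let $1=w_1\ge\cdots\ge w_p$ be the
eigenvalues of $\bms_U/\lambda_{\max}(\bms_U)$, and define
\begin{gather*}
m=\sum_k w_k=\frac1{\lambda_{\max}(\bms_U)},\qquad
g(m)=\frac\pi m\left[\frac{\Gamma\{(m+1)/2\}}{\Gamma(m/2)}\right]^2,\\
\Delta=\min(m,2)\Bigl(1-\frac1m\Bigr),\qquad
\omega=\max_{k\ge2}w_k(1-\sqrt{w_k})^3 .
\end{gather*}
The function $g$ increases from $g(1)=1$ to $\pi/2$.

\begin{theorem}\label{thm:general}
Under \eqref{model}, if $\alpha\le0.05$ and $0.75\le\beta<1$, then for all $\bms$
and all $\bmu\ne0$,
\[
\ARE(\bms,\bmu)\ \ge\ e_0\,g(m)
\left(1+\frac{1.241\,\Delta+z^2\omega/3}{k_\alpha-1}\right)^{-1}.
\]
\end{theorem}

For spherical data, $m=p$ and the efficiency is exactly $e_0g(p)$. So $m$ acts as an
effective dimension, and the last factor accounts for the difference between the two
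limit laws. Comparing the two factors gives the main result.

\begin{theorem}\label{thm:main}
Fix $p\ge2$ and a radial law as in \eqref{model}. The infima below are over all
positive definite $\bms$ and all $\bmu\ne0$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha\le0.01$ and $0.75\le\beta\le0.95$, or that
$0.75\le\beta<1$ and $k_\alpha\ge6.4+1.5z^2$. Then $\inf\ARE(\bms,\bmu)=e_0$.
\item[(ii)] Suppose that $\alpha\le0.05$ and $0.75\le\beta\le0.95$. Then
$(\pi/4)e_0\le\inf\ARE(\bms,\bmu)\le e_0$.
\end{enumerate}
The value $e_0$ is approached with $\bms=(1-\rho)I_p+\rho\mathbf1\mathbf1^\top$ and
$\bmu\propto\mathbf1$ as $\rho\uparrow1$.
\end{theorem}

\begin{corollary}[Worst case over radial laws]\label{cor}
Let $(\alpha,\beta)$ be as in Theorem~\ref{thm:main}(i). The infimum of the
efficiency over all models \eqref{model} in dimension $p$ is
\[
\frac{4\,\Gamma(p/2)^2}{\pi p\,\Gamma\{(p-1)/2\}^2}\ \ge\
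\frac2\pi\Bigl(1-\frac3{2p}\Bigr).
\]
It equals $1/3$ for $p=3$ and tends to $2/\pi$ as $p\to\infty$. Over normal scale
mixtures the infimum is $2/\pi$ in every dimension.
\end{corollary}

\begin{proof}
Jensen's inequality gives $\E r^{-1}\ge p^{-1/2}$, with equality for constant $r$.
The displayed inequality is \eqref{glow} with $m=p-1$. If $\beps=S\bms^{1/2}\xi$
with $S>0$ independent of $\xi$ and $\E S^2=1$, then
$e_0=(2/\pi)(\E S^{-1})^2\ge2/\pi$, with equality for $S=1$.
\end{proof}

A non-Gaussian null limit does not by itself reduce the efficiency. A loss requires
an eigenvalue that carries a fixed share of the trace.

\begin{proposition}\label{prop:rank}
Fix $0<\alpha<\beta<1$. Along any sequence of models \eqref{model} with
$\lambda_{\max}(\bms)/\tr(\bms)\to0$, we have $\ARE(\bms,\bmu)/e_0\to\pi/2$
uniformly in $\bmu\neq0$.
\end{proposition}

Since $(\pi/2)e_0\sim\E r^2(\E r^{-1})^2\ge1$ as $p\to\infty$, this agrees with the
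efficiency of \citet{wpl}. In the range of Theorem~\ref{thm:main}(i), the worst
possible effect of strong dependence is therefore to multiply their efficiency by
$2/\pi$, whatever the radial law.

\begin{remark}[A restriction on $(\alpha,\beta)$ is necessary]
Take normal data with $p=2$, $\bms=\diag(1,\delta^2)$ and $\bmu$ along the second
axis. The logarithm of each type II error probability is asymptotic to minus one
half of the squared standardized shift. Hence, for fixed $\alpha$ and $\beta\to1$,
the efficiency tends to $\delta^2\A_{22}^2/(\bms_U)_{22}$. By \eqref{integrals},
$(\bms_U)_{22}=\delta/(1+\delta)$ and $\A_{22}=O\{\log(1/\delta)\}$, so this limit
vanishes as $\delta\to0$. No positive bound holds for all powers at a fixed level.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

We use the design of \citet{zf}, with equicorrelation $\rho$, a shift proportional
to $\mathbf1$, and three radial laws. For fixed $\rho\in(0,1)$ and $p\to\infty$,
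both limit problems become one-dimensional. By \eqref{integrals},
\[
\ARE\to\frac\pi2e_0\,
\frac{[\E\{\xi_1^2(\xi_1^2+s)^{-1/2}\}]^2}{\E\{\xi_1^2(\xi_1^2+s)^{-1}\}},
\qquad s=\frac{1-\rho}\rho .
\]
Table~\ref{tab} is computed from these formulas, not by simulation. For $t_3$ data
and powers between $0.75$ and $0.95$, the sign test is the more efficient test for
every scatter matrix and direction, including at level $0.05$.

\begin{table}[htbp]
\centering
\caption{Limiting efficiency of SS relative to CQ, rounded to two decimals. The last
two columns are the lower bounds of Theorem~\ref{thm:main} for
$0.75\le\beta\le0.95$.}\label{tab}
\begin{tabular}{l|cccc|cc}
\toprule
&$\rho=0$&$\rho=0.1$&$\rho=0.5$&$\rho=0.9$&$\alpha\le0.01$&$\alpha\le0.05$\\
\midrule
Normal&1.00&0.99&0.93&0.80&0.64&0.50\\
$t_3$&2.55&2.53&2.36&2.04&1.62&1.27\\
$0.8N(0,\bms)+0.2N(0,9\bms)$&1.95&1.94&1.81&1.56&1.24&0.98\\
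\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For elliptical data, and for the levels and powers of Theorem~\ref{thm:main}(i), the
least favourable scatter for the spatial-sign test is the limiting case of a single
common factor. The worst-case efficiency is then a univariate quantity.

Three questions remain. First, we expect the infimum to be $e_0$ at level $0.05$
too, but we have not proved this. Our argument pays in full for the increase of the
critical value caused by the small eigenvalues of $\bms_U$, and ignores the matching
increase of the statistic under the alternative. Second, powers below $0.75$ are not
covered. Third, it would be useful to have similar bounds for the scalar-invariant
sign tests.

\section{Appendix}

We use the inequality of \citet{ehrhard}: for nonempty convex sets
$K,K'\subset\R^p$ and $0<\tau<1$,
\[
\Phi^{-1}\bigl(\Pbb\{\xi\in\tau K+(1-\tau)K'\}\bigr)\ge
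\tau\Phi^{-1}(\Pbb\{\xi\in K\})+(1-\tau)\Phi^{-1}(\Pbb\{\xi\in K'\}).
\]
Let $F(\nu,c)=\Pbb(\|\nu+\bmo^{1/2}\xi\|^2\le c)$ for $c>0$. The convexity of
$\|\cdot\|^2$ gives the following consequence.
\begin{quote}
(E) $\Phi^{-1}(F)$ is concave in $(\nu,c)$. Hence $F$ is log-concave, and the
$\Phi(\zeta)$-quantile of $\|\nu+\bmo^{1/2}\xi\|^2$ is convex in $(\nu,\zeta)$.
\end{quote}

Both tests are invariant under rotations and common rescaling. We therefore take
$\bms=\diag(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\cdots\ge\lambda_p$. The
matrix $\bms_U$ does not depend on the radial law, and $\A$ is proportional to
$\E r^{-1}$. Both are diagonal by symmetry. Since $e_0=2/\pi$ for normal data,
\[
\bms_U=\diag(B_k),\qquad \A=(\pi e_0/2)^{1/2}\diag(A_k),
\]
where $A_k$ and $B_k$ are the values for normal data. Put
\[
\psi(t)=\prod_j(1+\lambda_jt)^{-1/2},\qquad H_k(t)=\frac{\psi(t)}{1+\lambda_kt}
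=\E\bigl\{\xi_k^2e^{-t\xi^\top\bms\xi/2}\bigr\}.
\]
Using Gaussian integration by parts for $A_k$, and Fubini's theorem,
\begin{equation}\label{integrals}
\begin{split}
B_k&=\E\frac{\lambda_k\xi_k^2}{\xi^\top\bms\xi}
=\frac{\lambda_k}2\int_0^\infty H_k(t)\,dt,\\
A_k&=\E\frac{\xi_k^2}{(\xi^\top\bms\xi)^{1/2}}
=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}H_k(t)\,dt .
\end{split}
\end{equation}
The integral for $B_k$ appears in \citet{dtv}.

\subsection{Proof of Theorem~\ref{thm:power}}

The proof is a Lindeberg replacement, as in \citet{wx}, \citet{huang} and
\citet{zf}. Take $\tr(\bms)=1$, and let $C$ denote constants depending only on $M$.
For CQ put $(\Z_i,\bmo,\nu)=(\beps_i,\bms,\bmu)$. For SS put
$(\Z_i,\bmo,\nu)=(U(\beps_i),\bms_U,\A\bmu)$. Let $s=\|\bmo\|_F\le1$. The
Cauchy--Schwarz inequality gives $B_k\ge\lambda_k(\E|\xi_k|)^2$, so
$\|\bms\|_F\le(\pi/2)s$ in both cases. We claim that
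\begin{equation}\label{fourth}
\sum_k\E Z_{1k}^4\le Cs^2 .
\end{equation}
For CQ, $\E Z_{1k}^4\le3M\lambda_k^2$. For SS the left side is at most $1$, which
suffices if $\lambda_1>0.1$. If $\lambda_1\le0.1$, concavity of the logarithm gives
$\psi(t)\le(1+t/10)^{-5}$, so that
$\E Z_{1k}^4\le\frac34\lambda_k^2\int_0^\infty t\psi(t)\,dt\le C\lambda_k^2$.

We have $\|U(x+\bmu)-U(x)\|\le2\|\bmu\|/\|x\|$. The remainder in the first-order
expansion of $U$ at $x$ is at most $C\|\bmu\|^2/\|x\|^2$. Therefore, in both cases,
\[
\E\|\V_1-\Z_1\|^2\le Cs/n,\qquad \|\E\V_1-\nu\|\le Cs/n,\qquad n\|\nu\|^2\le Cs .
\]
Expand $W(\V)$ using $\V_i=\Z_i+\E\V_i+(\V_i-\Z_i-\E\V_i)$, and $W(\epsilon\V)$
using $\V_i=\Z_i+(\V_i-\Z_i)$. Since $\lambda_{\max}(\bmo)\le s$, taking second
moments gives
\[
\E\{W(\V)-W(\Z+\nu)\}^2+\E\{W(\epsilon\V)-W(\epsilon\Z)\}^2\le Cs^2/n .
\]

Now replace the $\Z_i$ one at a time by independent $N(0,\bmo)$ vectors. At each
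step $W(\Z+\nu)$ is affine in $\Z_i$. Its coefficient
$b=2n^{-1}\sum_{j\ne i}(\Z_j+\nu)$ is independent of $\Z_i$, and
$\sum_k\E b_k^4\le Cs^2/n^2$ by \eqref{fourth}. The law of $\Z_i$ is invariant under
coordinatewise sign changes, so
\[
\E(b^\top\Z_i)^4\le3\E\Bigl(\sum_kb_k^2Z_{ik}^2\Bigr)^2
\le3\sum_k\E b_k^4\sum_k\E Z_{ik}^4\le Cs^4/n^2 .
\]
For a test function of $W/s$ with three bounded derivatives, the total replacement
error is thus $O(n^{-1/2})$. For Gaussian $\Z_i$,
\[
W(\Z+\nu)=\Bigl\|\sqrt n\,\nu+n^{-1/2}\sum_i\Z_i\Bigr\|^2-\tr(\bmo)+O_p(sn^{-1/2}).
\]
A quadratic polynomial in Gaussian variables with variance at least one gives
probability $O(\delta^{1/2})$ to any interval of length $\delta$ \citep{cw}. Hence
the Kolmogorov distance between $W(\V)$ and
$\|\sqrt n\nu+\bmo^{1/2}\xi\|^2-\tr(\bmo)$ tends to zero.

For the critical value we follow \citet{hoeffding}. Let $\epsilon'$ be an
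independent copy of $\epsilon$. The vectors $(\epsilon_i\Z_i,\epsilon_i'\Z_i)$ have
covariance $\diag(\bmo,\bmo)$. The same replacement therefore approximates
$(W(\epsilon\V),W(\epsilon'\V))$ by two independent copies of
$\xi^\top\bmo\xi-\tr(\bmo)$. So, at any deterministic points, the bootstrap
distribution function differs from that of this variable by $o(1)$ in $L^2$. For
each small $\delta>0$, the critical value then lies between
$c_{\alpha+\delta}(\bmo)-\tr(\bmo)$ and $c_{\alpha-\delta}(\bmo)-\tr(\bmo)$ with
probability tending to one.

Finally, the $\Phi(\zeta)$-quantile of $\{\xi^\top\bmo\xi-\tr(\bmo)\}/s$ is convex
in $\zeta$ by (E), and locally bounded by Chebyshev's inequality. It is thus locally
Lipschitz, uniformly in $\bmo$. Letting $\delta\to0$ and using anti-concentration
again completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Take $\lambda_1=1$, and put
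\[
w_k=B_k/B_1,\qquad D_k=A_k/A_1,\qquad D=\diag(D_k),\qquad G=(\pi/2)A_1^2/B_1 .
\]
These $w_k$ are the ones in Section~\ref{sec:eff}, because $B_k$ increases with
$\lambda_k$ by \eqref{integrals}. With $n$ observations, the limit power of SS is
\begin{equation}\label{sspower}
\pow\bigl(\diag(w_k),\sqrt{ne_0G}\,D\bmu\bigr).
\end{equation}
We need three lemmas. The first compares the two spectra, the second the critical
values, and the third the distributions under the alternative. The inequality
$\lambda_k\le w_k$ in the first is due to \citet{dtv}.

\begin{lemma}\label{lem:spec}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $\lambda_k\le w_k\le\sqrt{\lambda_k}$.
\item[(b)] $D_k\ge2w_k/(w_k+\lambda_k)$.
\item[(c)] $G\ge g(m)$.
\item[(d)] $\sum_{k:\lambda_k<1}\log\{(1-\lambda_k)/(1-w_k)\}\le\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\lambda=\lambda_k$, with $k\ge2$. We have $w_k=\lambda\int H_k/\int H_1$
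and $H_k\ge H_1$, which gives the lower bound. Next,
\[
H_1-\sqrt\lambda H_k=(1-\sqrt\lambda)\,
\frac{1-\sqrt\lambda\,t}{\{(1+t)(1+\lambda t)\}^{3/2}}
\prod_{j\ne1,k}(1+\lambda_jt)^{-1/2}.
\]
The fraction integrates to zero, by the substitution $t\mapsto1/(\lambda t)$, and it
changes sign once, from positive to negative. The product is nonincreasing. Hence
$\int H_1\ge\sqrt\lambda\int H_k$, which is the upper bound.

(b) For $s\in\{1/2,1\}$ let $\E_s$ denote the mean under the density proportional to
$t^{s-1}H_k(t)$. Put $V=t/(1+t)$. Since $H_1=\{1-(1-\lambda_k)V\}H_k$,
\[
1-\lambda_k/w_k=(1-\lambda_k)\E_1V,\qquad 1-1/D_k=(1-\lambda_k)\E_{1/2}V .
\]
The function $K=-(1+t)H_k'/H_k$ is a positive combination of the functions
$(1+t)/(1+\lambda_jt)$, so it is nondecreasing. Integration by parts gives
$\E_s(KV)=s$. Thus $s/\E_sV$ is the mean of $K$ under the density proportional to
$t^{s-1}VH_k$, and this mean is nondecreasing in $s$. It follows that
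$\E_{1/2}V\ge\E_1V/2$, which is (b).

(c) Put $x=\log(1+t)$ and
\[
\ell(x)=\sum_{k\ge2}\log\{1+\lambda_k(e^x-1)\},\qquad \ell_*(x)=(m-1)x .
\]
Then $H_1\,dt=e^{-(x+\ell)/2}dx$. Likewise $H_*\,dt=e^{-(x+\ell_*)/2}dx$ for
$H_*=(1+t)^{-(m+2)/2}$. Both measures have mass $2B_1=2/m$. The function
$\ell-\ell_*$ is convex and vanishes at zero. So there is $x_0\in(0,\infty)$ with
\begin{equation}\label{cross}
\ell\le\ell_*\ \text{ on }[0,x_0],\qquad \ell\ge\ell_*\ \text{ on }[x_0,\infty).
\end{equation}
As $t^{-1/2}$ is decreasing,
\[
\int t^{-1/2}H_1\,dt\ge\int t^{-1/2}H_*\,dt
=\frac{\sqrt\pi\,\Gamma\{(m+1)/2\}}{\Gamma(m/2+1)} .
\]
Since $G=(m/4)(\int t^{-1/2}H_1\,dt)^2$, this is (c).

(d) By (a), the sum is at most $\sum_{k\ge2}\log(1+w_k)\le m-1$. For the other
bound, let $T$ have density proportional to $H_1$. Then
$1-w_k=(1-\lambda_k)\E(1+\lambda_kT)^{-1}$. By Jensen's inequality the sum is at most
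\[
\sum_{k\ge2}\E\log(1+\lambda_kT)=\frac m2\int_0^\infty\ell\,e^{-(x+\ell)/2}dx .
\]
Let $v_0=\ell_*(x_0)$ and $J(v)=(v+2-v_0)e^{-v/2}$. This function increases up to
$v_0$ and then decreases. By \eqref{cross}, $\ell_*(x)$ always lies between
$\ell(x)$ and $v_0$, so $J(\ell)\le J(\ell_*)$. Integrate against $e^{-x/2}$ and use
the equality of the two masses. The last display is then at most
$(m/2)\int\ell_*e^{-mx/2}dx=2(m-1)/m$.
\end{proof}

Below, $\mathcal E$ is a standard exponential variable independent of $\xi$. We use
the standard formula that, for a smooth family of variables $Q$ with positive
density, the derivative of a quantile $q$ is $\E(\dot Q\mid Q=q)$. For weights
$1=v_1\ge v_k>0$, write $c(v)=c_\alpha(\diag(v_k))$. The use of unimodality in the
next proof follows \citet{sb}.

\begin{lemma}\label{lem:null}
For $\alpha\le0.05$,
\[
\text{(a)}\quad c(\lambda)-\sum_k\lambda_k\ge k_\alpha-1,\qquad\qquad
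\text{(b)}\quad c(w)\le c(\lambda)+1.241\,\Delta .
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $Q=\sum_jv_j\xi_j^2$, and $f_k$ that of
$Q+2v_k\mathcal E$. Then
\[
\partial c/\partial v_k=\E(\xi_k^2\mid Q=c)=f_k(c)/f(c),\qquad f=f_k+2v_kf_k' .
\]

(a) Sums of independent gamma variables are self-decomposable, hence unimodal
\citep{yamazato}. Let $\mu_k=\sum_jv_j+2v_k$ be the mean of $f_k$. By size-biasing,
$xf_k(x)/\mu_k$ is a mixture of convolutions of $f_k$ with exponential densities,
so it is at most $\max f_k$. The mode of $f_k$ is therefore at most
$\mu_k\le\sum_jv_j+2$. Thus $\partial c/\partial v_k\ge1$ whenever
$c-\sum_jv_j>2$. Along the path $v=(1,\tau\lambda_2,\ldots,\tau\lambda_p)$,
$0\le\tau\le1$, the quantity $c-\sum_jv_j$ starts at $k_\alpha-1>2$. Hence it never
decreases.

(b) Let $v_k<1$. Condition on $Q$ and on all $\xi_j$ with $j\ne1,k$. This fixes
$\xi_1^2+v_k\xi_k^2=R$. Write $\xi_k=(R/v_k)^{1/2}\sin\vartheta$ and
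$y=(1-v_k)R/(4v_k)$. The conditional density of $\vartheta$ is proportional to
$e^{y\cos2\vartheta}$. The conditional mean of $(1-v_k)\xi_k^2$ is therefore
\[
\chi(y)=2y\{1-I_1(y)/I_0(y)\},
\]
where $I_0$ and $I_1$ are modified Bessel functions. From $I_0'=I_1$ and
$I_1'=I_0-I_1/y$ we get
\[
\chi'=2-2\chi+\chi^2/(2y).
\]
At any critical point, $\chi''=-\chi^2/(2y^2)<0$. The power series give
$I_0(1.6)=1.74998\ldots$ and $I_1(1.6)=1.08481\ldots$, so $\chi(1.6)=1.216\ldots$
and $\chi'(1.6)>0$. Hence $\chi$ increases on $(0,1.6]$. If $y\ge1.6$ and
$\chi(y)=1.241$, then $\chi'(y)\le-0.482+1.241^2/3.2<0$. So $\chi$ never reaches
$1.241$, and
\[
\partial c/\partial v_k\le1.241/(1-v_k).
\]
Integrate from $\lambda$ to $w$ and apply Lemma~\ref{lem:spec}(a) and (d).
Coordinates with $\lambda_k=1$ do not move.
\end{proof}

For $\nu_k\ge0$ and $\sigma_k>0$, let $Y_k=\nu_k+\sigma_k\xi_k$. Let
$q(\nu,\sigma)$ be the $(1-\beta)$-quantile of $\|Y\|^2$. The power
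$\pow(\diag(\sigma_k^2),\nu)$ is at least $\beta$ exactly when $q(\nu,\sigma)$ is at
least the critical value.

\begin{lemma}\label{lem:alt}
Let $0.75\le\beta<1$.
\begin{enumerate}
\item[(a)] For $L\ge1$,
$q(\sqrt L\,\nu,\sigma)-\|\sigma\|^2\ge L\{q(\nu,\sigma)-\|\sigma\|^2\}$.
\item[(b)] $q(D\nu,\sqrt w)\ge q(\nu,\sqrt\lambda)-z^2\omega/3$, where the square
roots are taken coordinatewise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ and $f$ be the distribution function and density of $\|Y\|^2$, and let
$\phi$ be the standard normal density. Put $\gamma=1-\beta$, $h=\phi(z)/\gamma$,
$\eta=f(q)/\gamma$, and
\[
x=\E(Y\mid\|Y\|^2=q),\qquad y=-\E(\xi\mid\|Y\|^2\le q).
\]
Then $\nabla_\nu q=2x$. We first show that
\begin{equation}\label{facts}
\|y\|\le h,\qquad y_k=2\eta\sigma_kx_k,\qquad x_k\ge0,\qquad
\nu_k-x_k\le\sigma_ky_k .
\end{equation}
Among events of probability $\gamma$, a half-space maximizes the integral of a given
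linear function of $\xi$. This gives the first relation. The second follows from
\begin{equation}\label{dF}
\partial F(q)/\partial\nu_k=-\gamma y_k/\sigma_k=-2x_kf(q),
\end{equation}
where $q$ is held fixed. For the other two, Laplace transforms show that
$\E\{Y_kJ(\|Y\|^2)\}=\nu_k\E J(\|Y\|^2+2\sigma_k^2\mathcal E)$ for bounded $J$.
Also $f\ge\eta F$ on $(0,q]$, since $F$ is log-concave. Hence
\[
x_k=\nu_k\frac{\E f(q-2\sigma_k^2\mathcal E)}{f(q)}
\ge\nu_k\frac{\E F(q-2\sigma_k^2\mathcal E)}{F(q)}
=\E(Y_k\mid\|Y\|^2\le q)=\nu_k-\sigma_ky_k ,
\]
which completes \eqref{facts}.

(a) We extend the argument by which \citet{kwapien} compared the median and the mean
of a convex function. Let $T(\nu,\zeta)$ be the $\Phi(\zeta)$-quantile of $\|Y\|^2$.
It is convex by (E). At $(\nu,-z)$ it has value $q$ and gradient $(2x,h/\eta)$.
Therefore
\[
T(x,\zeta)\ge q+2x^\top(x-\nu)+(\zeta+z)h/\eta\qquad\text{for all }\zeta .
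\]
Averaging over $\zeta\sim N(0,1)$ turns the left side into $\|x\|^2+\|\sigma\|^2$.
Thus
\[
2x^\top\nu-\|x\|^2\ge q-\|\sigma\|^2+zh/\eta .
\]
On the other hand, \eqref{facts} gives
\[
x^\top\nu-\|x\|^2\le\sum_kx_k\sigma_ky_k=\frac{\|y\|^2}{2\eta}\le\frac{h^2}{2\eta}.
\]
The normal mean excess $h-z$ decreases in $z$. At $\beta=0.75$ it equals
$0.596\ldots$, while $z=0.674\ldots$. So $h\le2z$ for $\beta\ge0.75$. Subtracting
the last two displays yields $x^\top\nu\ge q-\|\sigma\|^2$. This holds at every
$\nu$, and it says that $a^{-2}\{q(a\nu,\sigma)-\|\sigma\|^2\}$ has a nonnegative
derivative in $a>0$.

(b) We bound $\partial q/\partial\sigma_k$ in two ways. By Jensen's inequality,
\[
\frac{\partial q}{\partial\sigma_k}
=\frac2{\sigma_k}\bigl\{\E(Y_k^2\mid\|Y\|^2=q)-\nu_kx_k\bigr\}
\ge-2x_k\frac{\nu_k-x_k}{\sigma_k}.
\]
By the heat equation, the concavity of $\Phi^{-1}(F)$ in $\nu_k$, and \eqref{dF},
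\[
\frac{\partial F}{\partial\sigma_k}=\sigma_k\frac{\partial^2F}{\partial\nu_k^2}
\le\frac{\sigma_kz}{\phi(z)}\Bigl(\frac{\partial F}{\partial\nu_k}\Bigr)^2
=2x_kf(q)\,\frac{zy_k}h .
\]
Together these give $\partial q/\partial\sigma_k\ge-2x_kj_k$, where
$j_k=\min\{(\nu_k-x_k)/\sigma_k,\ zy_k/h\}$.

Consider a path on which each coordinate is either constant or satisfies
$\dot\nu_k=a_k\nu_k$ and $\dot\sigma_k=a_k\sigma_k+b_k$, with $a_k>0$ and $b_k\ge0$.
Sum over the moving coordinates, and use $\nu_k\ge x_k+\sigma_kj_k$,
$j_k\le zy_k/h$ and $\|y\|\le h$. This gives
\begin{equation}\label{path}
\begin{split}
\dot q&\ge\sum_k2x_k(a_k\nu_k-j_k\dot\sigma_k)
\ge\sum_k2x_k\Bigl(a_kx_k-\frac{zy_k}hb_k\Bigr)\\
&\ge-\frac{z^2}{h^2}\sum_k\frac{y_k^2b_k^2}{2a_k}
\ge-z^2\max_k\frac{b_k^2}{2a_k}.
\end{split}
\end{equation}

Now put $\theta_k=(\lambda_k/w_k)^{1/2}$ and $d_k=2/(1+\theta_k^2)$. By
Lemma~\ref{lem:spec}(a) and (b), $\sqrt{w_k}\le\theta_k\le1$ and $d_k\le D_k$. For
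$0\le\tau\le1$ define
\begin{gather*}
\delta_k(\tau)=\{1-\tau(1-d_k^{-2})\}^{-1/2},\qquad \nu_k(\tau)=\delta_k(\tau)\nu_k,\\
\sigma_k(\tau)=\delta_k(\tau)\sqrt{w_k}\,\{\theta_k+\tau(1-\theta_k)^2/2\}.
\end{gather*}
This path runs from $(\nu_k,\sqrt{\lambda_k})$ to $(d_k\nu_k,\sqrt{w_k})$. It is
constant if $\theta_k=1$. Otherwise $a_k=\delta_k^2(1-d_k^{-2})/2$ and
$b_k=\delta_k\sqrt{w_k}(1-\theta_k)^2/2$, so that
\[
\frac{b_k^2}{2a_k}=\frac{w_k(1-\theta_k)^3}{(1+\theta_k)(3+\theta_k^2)}
\le\frac\omega3 .
\]
Integrate \eqref{path} over $\tau$. Finally, $q$ is nondecreasing in each $\nu_k$
because $x_k\ge0$, so $d_k$ may be replaced by $D_k$.
\end{proof}

We can now prove the theorem. By symmetry assume that all coordinates of $\bmu$ are
nonnegative. Put $\nu=\sqrt{n_{CQ}}\,\bmu$, so that
$q(\nu,\sqrt\lambda)=c(\lambda)$. Let
\begin{equation}\label{L}
L=1+\frac{1.241\,\Delta+z^2\omega/3}{k_\alpha-1}.
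\end{equation}
Apply Lemma~\ref{lem:alt}(b), then Lemmas~\ref{lem:alt}(a) and \ref{lem:null}(a),
and then Lemma~\ref{lem:null}(b):
\begin{align*}
q(\sqrt L\,D\nu,\sqrt w)&\ge q(\sqrt L\,\nu,\sqrt\lambda)-z^2\omega/3\\
&\ge c(\lambda)+(L-1)(k_\alpha-1)-z^2\omega/3\\
&=c(\lambda)+1.241\,\Delta\ \ge\ c(w).
\end{align*}
By \eqref{sspower}, $n_{SS}\,e_0G\le L\,n_{CQ}$. Lemma~\ref{lem:spec}(c) gives
$\ARE\ge e_0g(m)/L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound $g$. As in \citet{watson}, Gauss's formula for
${}_2F_1(-\frac12,-\frac12;x;1)$ gives
\[
\frac{m\,g(m)}\pi=\frac{\Gamma(x+1)^2}{\Gamma(x+1/2)^2}
=x+\frac14+\sum_{j\ge2}\frac{c_j}{(x+1)\cdots(x+j-1)},\qquad x=\frac{m-1}2,
\]
with constants $c_j>0$. Put $\kappa=1-1/m$. Dropping the sum yields
\begin{equation}\label{glow}
g(m)\ge\frac\pi4(1+\kappa).
\end{equation}
The sum is completely monotone in $m$. Thus $mg(m)-m$ vanishes at $1$, and has
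nonnegative second and nonpositive third derivative. Its difference quotient
$R(m)=\{mg(m)-m\}/(m-1)$ is therefore nondecreasing and concave. We have
$g-1=R\kappa$, $R(1+)=2\log2-1>0.386$ and $R(2)=\pi^2/4-2>0.467$. Hence
\begin{equation}\label{glow2}
g(m)-1\ge
\begin{cases}
\{0.386+0.081(m-1)\}\kappa,&m\le2,\\
0.467\,\kappa,&m\ge2.
\end{cases}
\end{equation}
In particular, $g(m)-1\ge0.2335\,\Delta$.

Next, $v(1-\sqrt v)^3$ increases on $[0,0.16]$, and its maximum over $[0,1]$ is
$0.03456$. Also $w_k\le\min(m-1,1)\le\Delta$ for $k\ge2$, so $\omega\le\Delta$. For
$0.75\le\beta\le0.95$ we have $z^2/3\le0.902$, and thus $z^2\omega/3\le0.032$.

\medskip\noindent\emph{Lower bound in (i).}
By Theorem~\ref{thm:general} it suffices to show that $L\le g(m)$, that is,
\begin{equation}\label{goal}
(k_\alpha-1)\{g(m)-1\}-1.241\,\Delta\ge z^2\omega/3 .
\end{equation}
If $k_\alpha\ge6.4+1.5z^2$, then $\alpha<0.05$, and \eqref{goal} follows from
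$\omega\le\Delta$ and $0.2335(5.4+1.5z^2)\ge1.241+z^2/3$.

Now let $\alpha\le0.01$ and $\beta\le0.95$, so that $k_\alpha-1\ge5.634$. For
$m\ge2$, \eqref{glow2} shows that the left side of \eqref{goal} is at least
$0.149\kappa\ge0.074>0.032$. For $m=1+s\le2$ it is at least
\[
\Lambda(s)=\frac{s(0.933-0.785s)}{1+s}.
\]
This function is concave, with $\Lambda(0.16)>0.11$ and $\Lambda(1)=0.074$. That
settles $0.16\le s\le1$. For $s\le0.16$ we have $w_k\le s$ for $k\ge2$, so
\[
\frac{z^2\omega}3\le0.902\,s(1-\sqrt s)^3\le0.902\,\frac{s(1-s)}{1+s}\le\Lambda(s).
\]

\medskip\noindent\emph{Lower bound in (ii).}
Here $k_\alpha-1\ge2.841$. By \eqref{glow} it suffices to show that $L\le1+\kappa$,
which follows from
\[
2.841\,\kappa\ge1.241\,\Delta+z^2\omega/3 .
\]
If $\kappa\ge0.1$, this holds because $\Delta\le2\kappa$ and $0.359\kappa>0.032$. If
$\kappa<0.1$, then $m<10/9$, and the right side is at most
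$2.143\,\Delta=2.143\,m\kappa<2.4\,\kappa$.

\medskip\noindent\emph{Upper bound.}
After rotation and scaling, the equicorrelated model has
$\bms=\diag(1,\delta,\ldots,\delta)$ with $\delta\to0$, and $\bmu$ lies along the
first axis. Dominated convergence in \eqref{integrals} gives $B_1\to1$ and
$A_1\to(2/\pi)^{1/2}$. So $G\to1$, and $w_k\to0$ for $k\ge2$. The limit powers of CQ
and SS therefore converge to $\Pbb\{(\xi_1+a)^2>k_\alpha\}$, with
$a=\sqrt n\|\bmu\|$ and $a=\sqrt{ne_0}\|\bmu\|$ respectively. This probability is
strictly increasing in $a$, so $\ARE\to e_0$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

Take $\tr(\bms)=1$, so that $\lambda_1\to0$. Then $H_k(t)\to e^{-t/2}$ uniformly in
$k$, and eventually $H_k(t)\le(1+t/10)^{-5}$. By \eqref{integrals}, $A_k\to1$ and
$B_k/\lambda_k\to1$ uniformly in $k$.

Put $\nu=\sqrt{n_{CQ}}\,\bmu$. Chebyshev's inequality gives
$\|\nu\|^2=O(\|\bms\|_F)$. For fixed $a\ge0$, the variables
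$\|a\,\diag(A_k)\nu+\bms_U^{1/2}\xi\|^2$ and $\|a\nu+\bms^{1/2}\xi\|^2$ then differ
by $o(\|\bms\|_F)$ in $L^2$, because both matrices have trace one. The
anti-concentration and quantile bounds in the proof of Theorem~\ref{thm:power} give
\[
\pow(\bms_U,a\,\diag(A_k)\nu)-\pow(\bms,a\nu)\to0 .
\]
By (E), $\log\{1-\pow(\bms,a\nu)\}$ is concave in $a$. It equals $\log(1-\alpha)$ at
$a=0$ and $\log(1-\beta)$ at $a=1$. So $\pow(\bms,a\nu)$ stays a fixed distance
below $\beta$ for each $a<1$, and a fixed distance above $\beta$ for each $a>1$.
Hence $(\pi e_0/2)\,n_{SS}/n_{CQ}\to1$. \qed

\begin{thebibliography}{99}

\bibitem[Brown(1983)]{brown}
Brown, B. M. (1983). Statistical uses of the spatial median.
\emph{J. R. Stat. Soc. B} 45, 25--30.

\bibitem[Carbery and Wright(2001)]{cw}
Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

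\bibitem[Chakraborty and Chaudhuri(2017)]{cc}
Chakraborty, A. and P. Chaudhuri (2017). Tests for high-dimensional data based on
means, spatial signs and spatial ranks. \emph{Ann. Statist.} 45, 771--799.

\bibitem[Chen and Qin(2010)]{cq}
Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with
applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

\bibitem[D\"urre et~al.(2016)]{dtv}
D\"urre, A., D. E. Tyler, and D. Vogel (2016). On the eigenvalues of the spatial
sign covariance matrix in more than two dimensions.
\emph{Statist. Probab. Lett.} 111, 80--85.

\bibitem[Ehrhard(1983)]{ehrhard}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.} 53, 281--301.

\bibitem[Feng(2026)]{feng}
Feng, L. (2026). High-dimensional data analysis for elliptically symmetric
distributions. arXiv:2604.13944.

\bibitem[Feng and Wang(2026)]{fw}
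Feng, L. and H. Wang (2026). High-dimensional two-sample test for elliptical
symmetry distribution. arXiv:2605.03265.

\bibitem[Hallin and Paindaveine(2002)]{hp}
Hallin, M. and D. Paindaveine (2002). Optimal tests for multivariate location based
on interdirections and pseudo-Mahalanobis ranks. \emph{Ann. Statist.} 30,
1103--1133.

\bibitem[Hodges and Lehmann(1956)]{hl}
Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric
competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

\bibitem[Hoeffding(1952)]{hoeffding}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of
observations. \emph{Ann. Math. Statist.} 23, 169--192.

\bibitem[Huang et~al.(2023)]{huang}
Huang, K. H., X. Liu, A. Duncan, and A. Gandy (2023). A high-dimensional convergence
theorem for U-statistics with applications to kernel-based testing. In
\emph{Conference on Learning Theory}, 3827--3918.

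\bibitem[Kwapie\'n(1994)]{kwapien}
Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions
of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, 271--272.
Birkh\"auser.

\bibitem[Magyar and Tyler(2011)]{mt}
Magyar, A. and D. E. Tyler (2011). The asymptotic efficiency of the spatial median
for elliptically symmetric distributions. \emph{Sankhy\=a B} 73, 165--192.

\bibitem[M\"ott\"onen et~al.(1997)]{mot}
M\"ott\"onen, J., H. Oja, and J. Tienari (1997). On the efficiency of multivariate
spatial sign and rank tests. \emph{Ann. Statist.} 25, 542--552.

\bibitem[Sz\'ekely and Bakirov(2003)]{sb}
Sz\'ekely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian
quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

\bibitem[Wang et~al.(2015)]{wpl}
Wang, L., B. Peng, and R. Li (2015). A high-dimensional nonparametric multivariate
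test for mean vector. \emph{J. Amer. Statist. Assoc.} 110, 1658--1669.

\bibitem[Wang and Xu(2022)]{wx}
Wang, R. and W. Xu (2022). An approximate randomization test for the
high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances.
\emph{Biometrika} 109, 1117--1132.

\bibitem[Watson(1959)]{watson}
Watson, G. N. (1959). A note on gamma functions.
\emph{Edinburgh Math. Notes} 42, 7--9.

\bibitem[Yamazato(1978)]{yamazato}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of
class $L$. \emph{Ann. Probab.} 6, 523--531.

\bibitem[Zhao and Feng(2026)]{zf}
Zhao, P. and L. Feng (2026). Note on high dimensional spatial-sign test for one
sample problem. arXiv:2601.08736.

\end{thebibliography}
\end{document}
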